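# Constant Swap Regret for Unknown-Game Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $N$ agents who repeatedly play an unknown general-sum game with at most $A$ actions each. After a round, an agent sees one number: the expected reward of its own action against the others' mixed strategies. Huang and Pan obtained swap regret $\tilde O(T^{1/4})$ over $T$ rounds in this model and asked whether full-information rates can be matched. We remove the dependence on $T$. If all agents run our algorithm, then in every game and at every horizon each agent has swap regret $O(N^{11}A^{10}\ln A)$. In almost every game, a variant gives the same bound for the realized play, with the deviation and the horizon both chosen in hindsight. The result is information-theoretic: the agents signal through their exact rewards and plan in exponential time. We also prove that bounded realized regret requires exact feedback, and that bounded regret in self-play excludes any sublinear guarantee against adversaries.

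## I. INTRODUCTION

A bandit learner sees the reward of the action it takes and of no other. In *unknown-game bandits*, several such learners share one environment, and each learner's reward depends on what all of them do. Flows sharing a link and devices choosing among wireless networks are standard examples [1].

Performance is measured by *swap regret* [2], the gain an agent could have made by consistently replacing each of its actions with another. When every agent has small swap regret, the average play is close to a correlated equilibrium (CE) [3].

Huang and Pan [1] bound the agents' total swap regret by $O(N^{3/2}A^2T^{1/4}(\ln T)^{3/4})$. They ask whether bandit feedback allows a time-dependence comparable to that of full information. The full-information benchmark was then $O(\ln T)$, and it has since become a constant that is polynomial in $N$ and $A$. We show that bandit feedback reaches this benchmark.

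- In **every** game, each agent's swap regret, with feedback and regret defined as in [1], is $O(N^{11}A^{10}\ln A)$ for **all** $T$ (Theorem V.4). The rate of convergence to CE improves from $\tilde O(T^{-3/4})$ to the optimal $O(T^{-1})$.
- A second scheduling rule gives a horizon-free bound on the stronger *realized* swap regret (Theorem V.5). This bound is the same polynomial whenever influence between agents is mutual.

Agents can signal through their mixed strategies, so an *exponential* constant is unsurprising: they could try all $A^N$ joint actions, share the results, and play an equilibrium. Signaling alone does not give a polynomial constant. An action dominated by a fixed margin may be played only polynomially often in the whole infinite run, yet its rewards form a table of $A^{N-1}$ real numbers. The agents must stop exploring it while knowing almost none of that table. They also cannot settle for an approximate equilibrium, since any fixed error accumulates linearly.

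Our key lemma resolves this conflict. With polynomially many observations, the agents find a distribution whose equilibrium error is an exponentially small multiple of *the probability it gives to actions whose tables are not yet learned*. Error then accrues only while such actions are played, and playing them eventually reveals their tables.

The improvement has costs. Each agent needs its index, $N$, and a common bound $A$, but not $T$. The algorithm encodes long messages in exact real numbers, its planning takes exponential time, and the polynomial is large. It determines the optimal dependence on $T$ in the model of [1], but it is not a practical substitute for the algorithm given there.

## II. RELATED WORKS

**Games with Bandit Feedback:** Against an adversary, swap regret of order $\sqrt T$ is optimal in $T$ [2], [4]. Wei and Luo [5] obtained faster convergence in two-agent zero-sum games from path-length bounds. Huang and Pan [1], whose work is the closest to ours, extended this approach to swap regret in general-sum games. Path-length bounds were sharpened in [6], and Zhang [7] recently proved a second-order bound. That bound concerns external regret against oblivious losses and retains logarithmic factors in $T$.

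**Games with Full-Information Feedback:** Optimistic algorithms first gave $O(T^{1/4})$ external regret [8] and swap regret [9], and then $O(\ln T)$ swap regret [10]. Constant external regret was obtained in 2026 [11]–[13]. As reported in [14], Tsuchiya then proved a sublogarithmic bound on swap regret, and Mai a horizon-independent one. All of these dynamics observe the reward of every action in every round.

**Ideas We Build On:** Our planner follows the Ellipsoid Against Hope scheme of Papadimitriou and Roughgarden [15], which rests on an argument of Hart and Schmeidler [16]. It uses the pure-profile cuts of Jiang and Leyton-Brown [17]. Hart and Mansour [18] showed that a CE can be reached with polynomial communication. The costs in these works grow with the bit length of the rewards. We replace the ellipsoid by centerpoint cuts over a finite set, a technique found in [19], [20].

Encoding messages in mixed strategies was noted in [21], where it is regarded as a loophole to be excluded. Implicit signaling is also used in multiplayer bandits [22]. Optimism toward insufficiently sampled actions follows R-MAX [23]. Our two scheduling rules are forms of systematic sampling [24] and chairman assignment [25]. What is new here is the optimistic rounding behind Lemma V.1, the bound on replanning in Lemma V.3, and the resulting regret bounds.

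## III. PROBLEM FORMULATION

There are $N\ge2$ agents. Agent $n\in[N]$ has actions $\mathcal A_n=[A_n]$, where $2\le A_n\le A$. Its reward function $u_n:\prod_m\mathcal A_m\to[0,1]$ is arbitrary and is extended multilinearly to mixed strategies. We write $e_a$ for the point mass on $a$.

In round $t$, agent $n$ chooses $p_n^t\in\Delta(\mathcal A_n)$ using only its own history and private randomness. It draws $a_n^t\sim p_n^t$ independently of the others. As in [1], it then observes only $u_n^t(a_n^t)$, where $u_n^t(a):=u_n(a;p_{-n}^t)$.

For a map $F:\mathcal A_n\to\mathcal A_n$ and a pure profile $s$, let $\rho_{n,F}(s):=u_n(F(s_n);s_{-n})-u_n(s)$. The swap regret of [1] is

$$R_n^{\rm swa}(T):=\max_F\mathbf E\sum_{t=1}^T\big(u_n^t(F(a_n^t))-u_n^t(a_n^t)\big)=\max_F\mathbf E\sum_{t=1}^T\rho_{n,F}(a^t).\tag{1}$$

We also study the *realized* swap regret

$$\widehat R_n(T):=\max_F\sum_{t=1}^T\rho_{n,F}(a^t),\tag{2}$$

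which satisfies $R_n^{\rm swa}(T)\le\mathbf E\widehat R_n(T)$. A distribution $\mathbf P$ on profiles is an $\epsilon$-CE if $\mathbf E_{s\sim\mathbf P}\,\rho_{n,F}(s)\le\epsilon$ for all $n$ and $F$.

**Definition III.1** (Influence Graph). For $m\ne n$, draw an edge $m\to n$ if some unilateral change of $m$'s action changes $u_n$. A *component* is a strongly connected component $C$ of this graph. Its *upstream* $U=U(C)$ is the set of agents outside $C$ that have a path to $C$. Its *rank* is $|C\cup U|\in[N]$.

Rewards in $C$ depend only on the actions of $C\cup U$, and upstream components have smaller rank. The graph is not given to the agents. It is complete for all games outside a set of Lebesgue measure zero. If influence is mutual, as when devices slow each other down on a shared network, then every upstream is empty.

## IV. THE PROBE-AND-PLAN ALGORITHM

The parameters are

$$\begin{gathered}d=NA^2,\qquad M=A^{N+2},\qquad \beta=1/M,\qquad \epsilon_k=\beta2^{-k}/N,\qquad V=A^N(4M+1)^{NA},\\ Q=1+\lceil d(d+1)\ln(V+d)\rceil,\qquad X=3N^3A,\qquad B=N+X+N^2Q(d+X).\end{gathered}$$

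Thus $d\ge8$, $M\ge\max\{16,d+2\}$, $Q=O(N^4A^5\ln A)$, and $B=O(N^9A^7\ln A)$.

Each agent draws a private uniform seed in $[0,1]$. Its digits generate independent variables $\xi_n^k$ and $\theta_n^k$ for $k\ge1$, uniform on $\Delta(\mathcal A_n)$ and $[0,1)$ respectively. We put $\theta_C^k:=\theta_{\min C}^k$.

Time is divided into *blocks* of $B$ rounds. Each agent has a *base action*, initially 1. To *hold* in block $k$ with base action $a$ is to play

$$h_n^k(a):=(1-\epsilon_k)e_a+\epsilon_k\xi_n^k .$$

An agent holds whenever nothing else is prescribed. Let $s^k$ be the profile of base actions at the end of block $k$. We call $s_U^k$ the *context* of $C$ in that block.

A *plan* for $C$ is a distribution over its pure profiles. A component is *active* in a block if some upstream component is active, or if it has no valid plan. Otherwise it is *passive*. Validity is defined by the scheduling rules below. Everyone is active in block 1.

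**Algorithm 1** Probe-and-Plan, for agent $n$

```
1: Input: n, its action set, N, A, and a scheduling rule
2: for blocks k = 1, 2, ... do
3:   if the component C of n is passive then
4:     Set the base action by the scheduling rule
5:     In round n of the block, play it with probability one (a probe)
6:   else
7:     Hold for N rounds, then take part in one exchange
8:     for turns l = 1, ..., N do
9:       // A turn has NQ steps. A step is d rounds, then an exchange.
10:      Take part in every exchange of the turn
11:      if C has rank l then
12:        Run Algorithm 2 with the other members of C
13:        At the end of the turn, set the base action from the new plan
```

**Exchanges.** An agent's *record* lists its index, action count and seed, the senders it has heard, its probe and planning observations, and all records it has received. This is a finite list of reals. A fixed Borel injection, such as digit interleaving, encodes agent $m$'s current record as a number $z_m\in[0,1]$.

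An exchange lasts $X$ rounds. It makes $N$ sweeps through the triples $(m,n,a)\in[N]^2\times[A]$ and gives each triple three rounds. When $m\ne n$, these rounds are used as follows.

- If $m$ is active, it plays $(1-z)h+ze_1$ for $z=0,1,z_m$ in turn, where $h$ is its held strategy.
- If $n$ is active and $a\in\mathcal A_n$, it plays $a$ three times and observes $o_0,o_1,o_2$. If $o_1\ne o_0$, it decodes $z_m=(o_2-o_0)/(o_1-o_0)$.

**Planning.** Suppose $C$ plans in block $k$ with context $c$. An action is *learned*, for this plan, if it has already been probed at least $M$ times. Lemma V.2 shows that its whole reward table is then known to $C$.

For a mixed profile $x$ of $C$, let $u_n^c(b;x)$ be the reward of $n\in C$ for action $b$ when the other members play $x$ and $U$ plays $c$. Define the optimistic rewards

$$v_n(b;x):=\begin{cases}u_n^c(b;x),&b\text{ learned},\\ u_n\big(b;x_{-n},(h_m^k(c_m))_{m\in U}\big)+2\beta,&b\text{ unlearned}.\end{cases}$$

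The first value can be computed from the table. The second can be measured in one round, in which $n$ plays $b$ and the other members play $x$. For $n\in C$ and $a,b\in\mathcal A_n$, put

$$g_{nab}(x):=x_n(a)\big(v_n(b;x)-v_n(a;x)\big).$$

The vector $g(x)$ has dimension $D\le d$. For a pure profile $s$, we round some of its entries down:

$$\hat g_{nab}(s):=\begin{cases}g_{nab}(s),&a\text{ and }b\text{ both learned},\\ \beta\lfloor g_{nab}(s)/\beta\rfloor,&\text{otherwise}.\end{cases}$$

Let $\mathcal V$ consist of all vectors obtained by choosing a pure profile $s$ and then

- setting the entries with $a\ne s_n$ to zero,
- setting the remaining entries with $a,b$ both learned to $g_{nab}(s)$,
- setting every other entry to any multiple of $\beta$ in $[-2,2]$.

This finite set can be computed before any measurement is made. For $\mathcal W\subseteq\mathcal V$, let

$$P(\mathcal W):=\{y\in\mathbb R^D_{\ge0}:\langle y,w\rangle\ge1\text{ for all }w\in\mathcal W\},$$

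and let $\mathcal Y$ be the set of all vertices of all these polyhedra. Below, $x^{m\to a}$ denotes $x$ with $x_m$ replaced by $e_a$. Centerpoints are defined in Lemma A.1. All choices follow a fixed lexicographic rule.

**Algorithm 2** The planner

1. Set $Y\leftarrow\mathcal Y$ and $\mathcal S\leftarrow\emptyset$.
2. While $Y\ne\emptyset$:
   - (a) Let $y$ be a centerpoint of $Y$.
   - (b) For each $n\in C$, choose $x_n\in\Delta(\mathcal A_n)$ with $\sum_ax_n(a)y_{nab}=x_n(b)\sum_ay_{nba}$ for all $b$.
   - (c) For each $m\in C$ in order, use one step to evaluate $g(x^{m\to a})$ for all $a\in\mathcal A_m$. Replace $x$ by the $x^{m\to a}$ that minimizes $\langle y,g(x^{m\to a})\rangle$.
   - (d) Now $x$ is a pure profile $s$. Add it to $\mathcal S$, and delete from $Y$ every $y'$ with $\langle y',\hat g(s)\rangle\le0$.
3. Return a distribution $\lambda$ on at most $d+1$ profiles of $\mathcal S$ such that $\sum_s\lambda(s)\hat g(s)\le0$ in every coordinate.

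**Scheduling.** All agents use the same one of the following two rules.

*Rotation.* Let $\lambda$ be computed in block $k$. Let $\zeta$ be the largest marginal probability it gives to an unlearned action of a member, or $0$ if there is no such action. Set $H=\lceil M/\zeta\rceil$, with $H=\infty$ and $1/H=0$ when $\zeta=0$.

Partition the circle $\mathbb R/\mathbb Z$ into half-open arcs of lengths $\lambda(s)$. For $j\ge0$, the base profile in block $k+j$ is the one whose arc contains $\theta_C^k+j/H$. The plan is valid in block $k+j$ if $1\le j\le H$, no newer plan exists, and the context equals that of block $k$.

*Balancing.* The component stores its latest plan for each context, and that plan is valid whenever the context occurs. All stored plans are erased after any block in which a member's action receives its $M$-th probe.

The $j$-th passive block governed by a plan $\lambda$ uses a profile that maximizes $j\lambda(s)-\kappa(s)$. Here $\kappa(s)$ counts the earlier passive blocks in which this plan chose $s$. An active block ends with the first profile in the support of the new plan.

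## V. ANALYTICAL RESULTS FOR PROBE-AND-PLAN

### A. Regret Bounds

The first lemma is the main ingredient. Its iteration count involves no accuracy parameter, and its error vanishes on learned actions.

**Lemma V.1.** *Algorithm 2 returns a plan $\lambda$ after at most $Q$ iterations. For every $n\in C$ and every $F$,*

$$\mathbf E_{s\sim\lambda}\big[\rho_{n,F}(s,c)-4\beta\,\mathbf 1[s_n\text{ is unlearned}]\big]\le0.\tag{3}$$

*Proof Sketch.* The details are in Appendix B.

1) The bonus $2\beta$ pays for the rounding of deviations *to* unlearned actions. Only deviations *from* such actions incur an error.
2) Rounding places every cut in the known finite set $\mathcal V$. If the profiles found so far admit no plan, some point of $\mathcal Y$ certifies this.
3) Each iteration deletes at least a $1/(d+1)$ fraction of the remaining points, and $\ln|\mathcal Y|$ is polynomial. □

**Lemma V.2.** *With probability one, the agents can execute Algorithm 1 from their own observations. In particular, the members of a planning component know their context and the exact tables of their learned actions, and they compute the same plan. The activity, plans and base actions of a component $C$ are functions of the variables $\xi,\theta$ of $C\cup U$.*

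The proof is in Appendix C.

A component cannot signal to its upstream, so under rotation it must replan whenever the upstream changes its base profile. The number of plans could therefore multiply along a chain of components. The random offset prevents this.

**Lemma V.3.** *Under rotation:*

*(a) each action is probed at most $3M$ times under plans for which it is unlearned;*

*(b) the expected number of blocks in which some component is active is at most $1+3NA(d+2)$.*

*Proof Sketch.* A plan interrupted after $L$ blocks causes at most $(d+2)L/H$ switches and expiries in expectation. It also yields at least $ML/H$ expected probes of an unlearned action. Part (a) limits the total number of such probes. See Appendix D. □

**Theorem V.4.** *If all agents run Probe-and-Plan with rotation, then for every game, every agent $n$, and every $T\ge1$,*

$$R_n^{\rm swa}(T)\le5N^2A^3B=O(N^{11}A^{10}\ln A).$$

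*Proof Sketch.* An active block costs at most $B$, and Lemma V.3(b) counts these blocks. In a passive block, the base profile has the law of the plan. By (3) and Lemma V.3(a), all passive blocks together cost $O(AB)$. See Appendix E. □

Theorem V.4 uses the expectation in (1). When $\zeta=0$, rotation may repeat one sampled profile forever, so its realized regret can be linear. Balancing controls the realized play.

**Theorem V.5.** *If all agents run Probe-and-Plan with balancing, then in every game, an agent $n$ whose component has upstream $U$ satisfies*

$$\mathbf E\Big[\sup_{T\ge1}\widehat R_n(T)\Big]\le7N^2A^3B\cdot A^{|U|}.$$

*This is $O(N^{11}A^{10}\ln A)$ if the influence graph is strongly connected or influence is mutual.*

The proof is also in Appendix E.

The two rules can be combined. After the first exchange, the agents use balancing if their component is $[N]$, and rotation otherwise. This single algorithm has the polynomial bound on (1) in every game and on (2) in every strongly connected game.

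**Corollary V.6.** *Under rotation, $\sum_nR_n^{\rm swa}(T)\le5N^3A^3B$, and the expected empirical distribution of play is a $(5N^2A^3B/T)$-CE. Conversely, for every algorithm there is a game in which some agent has swap regret at least $(A-1)/2$ for all $T\ge A$.*

*Proof.* The upper bounds follow from Theorem V.4 and (1). For the converse, give agent 1 reward one on a uniformly random action in $[A]$ and zero elsewhere. Give the other agents constant rewards. The good action is found within $t$ rounds with probability at most $t/A$. Hence, for some choice of that action, the regret after $A$ rounds is at least $\sum_{t\le A}(1-t/A)=(A-1)/2$. It never decreases afterwards. □

The rate $1/T$ is therefore optimal. We have not tried to optimize the powers of $N$ and $A$.

### B. Time and Space Complexity

The planner enumerates $\mathcal Y$, so it uses $\exp(\mathrm{poly}(N,A))$ operations on real numbers and as much space. A message may encode exponentially many reals. Under rotation, planning and signaling occur in only $O(N^2A^3)$ blocks of the infinite run, in expectation. There is no shared randomness and no channel other than the rewards.

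## VI. LIMITS OF CONSTANT REGRET

Probe-and-Plan relies on exact feedback and has no guarantee against adversaries. The strongly connected games $G_\gamma$ of Table I explain both features.

Table I: The rewards $(u_1,u_2)$ in $G_\gamma$, for $0\le\gamma\le\frac12$.

| | Agent 2 plays 0 | Agent 2 plays 1 |
|---|---|---|
| Agent 1 plays 0 | $(\frac12,\frac12)$ | $(\frac12,0)$ |
| Agent 1 plays 1 | $(\frac12+\gamma,\frac12)$ | $(0,1)$ |

**Proposition VI.1.** *Take any two algorithms that do not use $T$ and whose swap regrets (1) are bounded in $G_0$.*

*(a) Against some strategy of agent 1, agent 2 has swap regret $\Omega(T)$.*

*(b) For any positive sequence $(\delta_t)$, there are a $\gamma>0$ and observation errors of size at most $\delta_t$ in round $t$ such that, in $G_\gamma$, $\max_n\widehat R_n(T)=\Omega(T)$ with probability at least $1/2$.*

*Proof.* Let $T_{ij}$ count the rounds up to $T$ with profile $(i,j)$. In $G_0$, replacing action 1 by action 0 gains $T_{11}/2$ for agent 1 and $(T_{01}-T_{11})/2$ for agent 2. Therefore

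$$\mathbf E[T_{01}+T_{11}]\le4R_1^{\rm swa}(T)+2R_2^{\rm swa}(T),$$

so agent 2 almost surely plays action 1 only finitely often. Choose $t_0$ such that the event $\mathcal E$ that it never does so after round $t_0$ has probability at least $1/2$.

Action 0 always pays agent 2 exactly $1/2$. Consider any other run with the same randomness and the same observations up to round $t_0$. On $\mathcal E$, agent 2 plays 0 forever after $t_0$ in that run as well.

(a) Let agent 1 follow its algorithm until $t_0$ and play 1 afterwards. Replacing 0 by 1 gives $R_2^{\rm swa}(T)\ge(T-t_0)/4-t_0/2$.

(b) Take $\gamma=\min\{1/2,\delta_1,\dots,\delta_{t_0}\}$, and show agent 1 the rewards of $G_0$ until round $t_0$. On $\mathcal E$ we have $T_{00}+T_{10}\ge T-t_0$ and $T_{01}\le t_0$. Replacing 0 by 1 gives

$$\widehat R_1(T)\ge\gamma T_{00}-t_0/2,\qquad \widehat R_2(T)\ge(T_{10}-T_{00})/2.$$

At least one of $T_{00}$ and $T_{10}-T_{00}$ is at least $(T-t_0)/3$. □

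## VII. CONCLUSION

In unknown-game bandits with expected-reward feedback, swap regret can be bounded at all horizons by a polynomial in the numbers of agents and actions. Bandit feedback thus permits the same dependence on $T$ as full information.

We leave open whether such a bound is attainable with efficient computation or without agent indices. We also leave open whether the factor $A^{|U|}$ in Theorem V.5 can be removed.

## APPENDIX

### A. Useful Facts

**Lemma A.1** (Centerpoint Theorem [26]). *Every nonempty finite set $Y\subset\mathbb R^D$ has a centerpoint: a point $y$ such that every closed halfspace containing $y$ contains at least $|Y|/(D+1)$ points of $Y$.*

A centerpoint lies in the convex hull of $Y$, since otherwise some halfspace containing it would miss $Y$.

**Lemma A.2.** *With probability one, both of the following hold.*

*(a) For every edge $m\to n$, every block, and every profile of base actions, there is an action of $n$ whose reward changes when $m$ moves from its held strategy to $e_1$ while the other agents hold.*

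*(b) For every set $I$ of agents, all distinct blocks $k_1,\dots,k_M$, and all pure profiles $b^1,\dots,b^M$, the vectors $\bigotimes_{m\in I}h_m^{k_i}(b_m^i)$, $i\in[M]$, span the space of real functions on $\prod_{m\in I}\mathcal A_m$.*

*Proof.* There are countably many cases, so it suffices to treat one. The multilinear extension of a nonzero function on pure profiles is a nonzero polynomial in the affine coordinates of the simplices. For a fixed block and fixed base actions, the held strategies have a joint density. Hence this polynomial is almost surely nonzero at them.

For (a), apply this fact to $s\mapsto u_n(a;s_{-n}^{m\to1})-u_n(a;s_{-n})$. This function is nonzero for some $a$ because $m\to n$.

For (b), condition on the first $i-1$ vectors. If they do not span, apply the fact to a nonzero function orthogonal to them. The $i$-th vector is independent of the earlier ones, so it almost surely increases the dimension of their span. The full dimension is at most $A^N\le M$. □

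### B. Proof of Lemma V.1

*Step 1: The effect of rounding.* The held strategies of $U$ give $c$ probability at least $1-N\epsilon_k\ge1-\beta$. Hence, for every unlearned $b$,

$$u_n^c(b;x)+\beta\le v_n(b;x)\le u_n^c(b;x)+3\beta.$$

Every entry of $\hat g(s)$ therefore has absolute value at most $1+4\beta\le2$. Entries with $a\ne s_n$ vanish, so $\hat g(s)\in\mathcal V$. In the definition of $\mathcal V$, each $s$ leaves at most $NA$ entries free, with $4M+1$ choices for each. Thus $|\mathcal V|\le V$.

Let $a=s_n$ and $\delta=u_n^c(b;s)-u_n^c(a;s)$. There are three cases.

- If $a$ and $b$ are learned, then $\hat g_{nab}(s)=\delta$.
- If $a$ is learned and $b$ is not, then $\hat g_{nab}(s)\ge(\delta+\beta)-\beta=\delta$.
- If $a$ is unlearned, then $\hat g_{nab}(s)\ge(\delta-3\beta)-\beta$.

Consequently, for every $F$,

$$\rho_{n,F}(s,c)-4\beta\,\mathbf 1[s_n\text{ is unlearned}]\le\sum_a\hat g_{n,a,F(a)}(s).\tag{4}$$

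*Step 2: Each iteration cuts off its centerpoint.* The centerpoint $y$ is nonnegative because it lies in the convex hull of $Y$. The distribution $x_n$ in line 2(b) exists: it is stationary for the finite Markov chain with jump rates $y_{nab}$. At that line,

$$\langle y,g(x)\rangle=\sum_{n\in C}\sum_bv_n(b;x)\Big(\sum_ax_n(a)y_{nab}-x_n(b)\sum_ay_{nba}\Big)=0.$$

Since $v_n$ does not depend on $x_n$, the map $g$ is affine in each member's strategy. So $g(x)=\sum_ax_m(a)g(x^{m\to a})$, and line 2(c) never increases $\langle y,g(x)\rangle$. The resulting pure profile satisfies

$$\langle y,\hat g(s)\rangle\le\langle y,g(s)\rangle\le0.$$

By Lemma A.1, line 2(d) deletes at least $|Y|/(d+1)$ points. If $\hat g(s)=0$, it deletes all of them.

*Step 3: The number of iterations.* A point of $\mathcal Y$ is determined by $D$ linearly independent tight constraints, chosen from $|\mathcal V|+D$ possibilities. Hence $|\mathcal Y|\le(V+d)^d$. After $Q$ iterations, at most $(V+d)^de^{-Q/(d+1)}<1$ points remain. At least one iteration occurs, because $0$ is a vertex of $P(\emptyset)$.

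*Step 4: The plan exists.* At termination, let $\mathcal W=\{\hat g(s):s\in\mathcal S\}$. Suppose $P(\mathcal W)$ is nonempty. It contains no line, so it has a vertex. This vertex lies in $\mathcal Y$ and has positive inner product with every $w\in\mathcal W$. It was therefore never deleted, which is a contradiction.

So $P(\mathcal W)$ is empty. By rescaling, $\min_{w\in\mathcal W}\langle y,w\rangle\le0$ for every $y\ge0$. The minimax theorem gives a convex combination of $\mathcal W$ that is nonpositive in every coordinate. By Carathéodory's theorem, it can be written with at most $d+1$ terms. Averaging (4) over this distribution proves (3). □

### C. Proof of Lemma V.2

We work on the event of Lemma A.2, which depends only on the variables $\xi$. The following claims hold by a joint induction on time and rank.

*Step 1: Exchanges deliver the records.* During the three rounds of a triple $(m,n,a)$, all agents other than $m$ and $n$ hold fixed strategies. If $m$ is passive or there is no edge $m\to n$, then $o_1=o_0$ and nothing is decoded. Otherwise multilinearity gives $o_2-o_0=z_m(o_1-o_0)$, so every decoded value is correct. By Lemma A.2(a), decoding occurs for some $a$.

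Every path that starts at an active agent consists of active agents. Each sweep advances a record by at least one edge along such a path. So an exchange delivers each active agent's record to every agent reachable from it.

In the first exchange, the first sweep tells each agent its in-neighbors. The other $N-1$ sweeps distribute these lists. Each agent then knows its component $C$, together with the graph, action counts and seeds of $C\cup U$.

*Step 2: Agents can track their upstream.* Whenever a component contained in $C\cup U$ plans, $C$ is active and receives all the data used by that planner. Its members can therefore reproduce the plan and its schedule, including the probe counts.

Proceeding by rank, they determine before each block which components of $C\cup U$ are active, and the base actions of the passive ones. Active upstream components finish their turns before $C$ begins its own. During its turn, $C$ thus knows $c=s_U^k$, and outside exchanges each $m\in U$ plays $h_m^k(c_m)$.

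*Step 3: Learned tables are exact.* When $n$ probes $a$ in block $k$, all of $C\cup U$ is passive. The set $I$ of its in-neighbors therefore holds known strategies. The observation is the inner product of the table $u_n(a;\cdot)$ with $\bigotimes_{m\in I}h_m^k(s_m^k)$. By Lemma A.2(b), any $M$ probes determine this table. The opening exchange of an active block shares the probe results.

*Step 4: Planning fits in a turn.* Evaluating all $g(x^{m\to a})$ takes at most one round for each triple $(a,n,b)$, and hence at most $d$ rounds. The next exchange shares the results. Other components of the same rank lie outside $C\cup U$ and do not affect these measurements. By Lemma V.1, $NQ$ steps suffice.

Finally, every observation that the algorithm uses is made with a pure own action. It depends on the others' mixed strategies and not on their sampled actions. All decisions of $C$ are thus fixed functions of the variables $\xi,\theta$ of $C\cup U$. Although $\theta_C^k$ is transmitted earlier as part of a seed, it affects no activity status, plan or base action until the plan of block $k$ is complete. □

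### D. Proof of Lemma V.3

*Step 1: Part (a).* The points $\theta_C^k+j/H$, $1\le j\le H$, are equally spaced. An arc of length $\lambda(s)$ contains at most $\lambda(s)H+1$ of them. So under one plan, an unlearned action is probed at most

$$\zeta H+d+1\le M+d+2\le2M$$

times, and never if $\zeta=0$. Before any plan for which it is unlearned, the action has been probed fewer than $M$ times. This proves (a).

*Step 2: Interruptions are independent of the offset.* Fix a component $C$. Let $\mathcal G_k$ be generated by all the variables $\xi$ and $\theta$ except $\theta_C^{k'}$ for $k'\ge k$. By Appendix C, $\mathcal G_k$ determines whether $C$ is active in block $k$. If it is, then $\mathcal G_k$ also determines its context, its learned actions, its plan $\lambda_k$, and the values $\zeta_k,H_k$. Moreover, $\mathcal G_k$ determines the activity and base actions of $U$ in *all* blocks, since these depend only on the variables of $U$.

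Let $L_k$ be the number of passive blocks governed by the plan of block $k$, with $L_k=0$ if there is no such plan. This run of blocks ends after $H_k$ blocks, or earlier if $U$ becomes active or changes its base profile. Hence $L_k$ is $\mathcal G_k$-measurable. Since $\theta_C^k$ is uniform and independent of $\mathcal G_k$,

$$\Pr\big(s_C^{k+j}=s\mid\mathcal G_k\big)=\lambda_k(s)\qquad\text{on }\{1\le j\le L_k\}.\tag{5}$$

*Step 3: Progress.* Put $r_k=L_k/H_k$ if block $k$ has a plan with $\zeta_k>0$, and $r_k=0$ otherwise. By (5), an unlearned action attaining $\zeta_k>0$ is probed $\zeta_kL_k\ge Mr_k$ times in conditional expectation. Summing over $k$ and applying (a) to the at most $|C|A$ actions of $C$ gives

$$\mathbf E\sum_kr_k\le3|C|A.\tag{6}$$

*Step 4: Part (b).* A *switch* of $C$ is a passive block whose base profile differs from that of the preceding block. An *expiry* is a block $k+H_k+1$ with $L_k=H_k<\infty$.

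A switch requires one of at most $d+1$ arc endpoints to lie in a uniformly placed interval of length $1/H_k$. So the plan of block $k$ causes at most $(d+1)r_k$ switches in conditional expectation. It causes at most $r_k$ expiries. By (6), the expected number of switches and expiries, over all components, is at most $3NA(d+2)$.

Now take a block $k\ge2$ with an active component, and choose one of least rank. Its upstream is passive, so its own plan is invalid. Either that plan has just expired, or the context has changed. In the second case, an upstream component switches in block $k$. Adding block 1 proves (b). □

### E. Proofs of Theorems V.4 and V.5

*Step 1: A decomposition for both rules.* Fix $n\in C$. Let $J$ be the total number of blocks in which $C$ is active. Let $Z$ count the rounds, in passive blocks of $C$, in which some agent of $C\cup U$ does not play its base action. All these agents hold or probe in such blocks, so

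$$\mathbf EZ\le\sum_kBN\epsilon_k=B\beta\le B/16.$$

For a passive block $k$, define

$$\phi_F^k:=\rho_{n,F}(s^k)-4\beta\,\mathbf 1[s_n^k\text{ is unlearned for the governing plan}]\in[-2,1].$$

Put $\phi_F^k=0$ for active blocks.

The indicators sum to at most $3MA$. Under rotation this is Lemma V.3(a). Under balancing they sum to at most $MA$, because the plans are erased at an action's $M$-th probe.

Charge $B$ to each active block and to the last, incomplete block. Since $4\beta\cdot3MA=12A$, we obtain, for all $F$ and $T$ simultaneously,

$$\sum_{t\le T}\rho_{n,F}(a^t)\le B\Big(1+12A+J+\sum_{k\le T/B}\phi_F^k\Big)+2Z.\tag{7}$$

*Step 2: Rotation.* Fix $F$ and $T$, and group the passive blocks by their governing plan. By (5) and (3),

$$\mathbf E\big[\mathbf 1[j\le L_k]\,\phi_F^{k+j}\mid\mathcal G_k\big]\le0\qquad\text{for all }k,j\ge1.$$

Summing over $k+j\le T/B$ gives $\mathbf E\sum_{k\le T/B}\phi_F^k\le0$. Lemma V.3(b) and (7) now yield

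$$R_n^{\rm swa}(T)\le B\big(14A+3NA(d+2)\big)\le5NAd\,B,$$

where we used $d\ge8$ and $Nd\ge16$. As $NAd=N^2A^3$, this proves Theorem V.4.

*Step 3: The number of plans under balancing.* Suppose $C$ is active in a block, and take an active component $C'\subseteq C\cup U$ of least rank. Its upstream is passive, so it has no stored plan for its context.

Between erasures, this happens to $C'$ at most once per context. There are at most $A^{|U(C')|}\le A^{|U|}$ contexts and at most $|C'|A$ erasures. Summing over $C'$ gives

$$J\le N(A+1)A^{|U|}\le\tfrac32NA\cdot A^{|U|}.$$

*Step 4: The error of one plan under balancing.* Let $\Delta_j(s)$ be the number of times $s$ is chosen in the first $j$ uses of a plan $\lambda$, minus $j\lambda(s)$.

Before the $j$-th use, the quantities $j\lambda(s)-\kappa(s)$ sum to one, so their maximum is positive. The chosen profile therefore lies in the support of $\lambda$ and has $\Delta_j(s)<1$. For every other profile, $\Delta_j(s)\le\Delta_{j-1}(s)$. By induction, $\Delta_j(s)<1$ for all $j$ and $s$.

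The numbers $\Delta_j(s)$ sum to zero, and their positive parts sum to at most $d+1$. The expression inside (3) lies in $[-2,1]$ and has nonpositive mean under $\lambda$. Hence any initial sequence of uses of this plan contributes at most $3(d+1)$ to $\sum_k\phi_F^k$, for every $F$.

The component computes $J$ plans in all. Taking the supremum over $F$ and $T$ in (7), and then expectations, gives

$$\mathbf E\sup_T\widehat R_n(T)\le B\Big(13A+(3d+4)\cdot\tfrac32NA\cdot A^{|U|}\Big)\le7NAd\,B\cdot A^{|U|}.$$

This proves Theorem V.5. □
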